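# CUTTING PLANE PROOFS FROM FEW PREMISES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many Chvátal cuts are needed to draw a conclusion from $m$ premises when the number of variables is unrestricted. Let the premises be linear inequalities in bounded integer variables, with integer coefficients of absolute value at most $\Delta$, and put $h=\lceil m\log_2(2m\Delta+1)\rceil$. We show that every valid inequality with integer coefficients can be derived with $2^{O(h\log^4h)}$ cuts. This bound does not depend on the number of variables, their bounds, the right-hand sides, or the coefficients of the conclusion. For large $m$, some 0-1 systems require $2^{\Omega(h)}$ rounds of cuts. The worst-case proof length and Chvátal rank are thus determined up to a polylogarithmic factor in the exponent. For $m$ cardinality clauses, both lie between $2^{\Omega(m\log m)}$ and $2^{O(m\log^5m)}$. The upper bound is an existence theorem, and its cuts need not be clauses.

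**Keywords**

Cardinality clauses, cutting planes, Chvátal rank, proof length, integer programming.

## 0. Introduction

It has long been known that a few clauses cannot contradict one another in a complicated way. An inconsistent set of $m$ ordinary clauses has an inconsistent subset with fewer than $m$ variables [1]. Resolution therefore refutes it in at most $2^m$ steps, however many variables it began with.

Hooker [15] proposed to write knowledge bases with clauses asserting that at least $\beta$ of a set of literals are true. One such clause can stand for exponentially many ordinary ones. The argument above then fails, since two such clauses can conflict in a way that involves any number of variables. Hooker showed that two special kinds of Chvátal cut suffice for inference, and he ended by pointing to deeply buried implications as a subject for study. How deeply can an implication be buried in $m$ premises, if every Chvátal cut is allowed?

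We will show that the answer is nearly the same as for ordinary clauses. For $m$ inequalities in bounded integer variables, with integer coefficients of absolute value at most $\Delta$, every conclusion can be reached with $2^{O(h\log^4h)}$ cuts, where $h=\lceil m\log_2(2m\Delta+1)\rceil$ (theorem 1). For large $m$, some conclusions need $2^{\Omega(h)}$ rounds of cuts (theorem 2), and some inconsistent systems need $(2\Delta+1)^{\Omega(m)}$ cuts (theorem 3).

The classical bounds are stated in terms of the number $n$ of variables. Chvátal [7] proved that finitely many cuts suffice. Cook, Coullard and Turán [9] refute any polytope without integer points by $n^{O(n)}$ cuts. After equal columns are merged, this is doubly exponential in $m$, and we know of no better earlier bound that is independent of $n$. The rank bounds of Cook, Gerards, Schrijver and Tardos [10] and of Eisenbrand and Schulz [12] also grow with $n$.

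More is known about running time. Eisenbrand and Weismantel [14] solve these programs in time $(m\Delta)^{O(m^2)}$ times a polynomial, and Rohwedder and Węgrzycki [19] asked whether the quadratic exponent is necessary. Following work of Chen, Mao and Zhang [5], Jansen and Schumacher obtained $2^{O(m\log^2m)}\Delta^{O(m)}$, as reported in [6]. A fast algorithm, however, need not leave a short cutting plane proof behind. A proximity argument discards solutions, and a dynamic program remembers arbitrary sets of partial sums. A cut can do neither.

Our proof separates the variables that have much room to move from those that have little. As in Lenstra's algorithm [17], either the former can be rounded or they obey a hidden equation. Two volume estimates show that equations cannot be uncovered, and variables reclassified, more than about $h$ times in all. The variables with little room are handled by repeated halving.

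## 1. Clauses and cuts

A *$\beta$-clause* asserts that at least $\beta$ of its literals are true. When $\neg x_j$ is written $1-x_j$, it becomes an inequality with coefficients in $\{0,\pm1\}$. We treat the more general system

$$Ax\ge b,\qquad 0\le x\le u, \tag{1}$$

where $A,b,u$ are integral and $A$ is $m\times n$, with entries of absolute value at most $\Delta\ge1$. The bounds are not counted as premises. We write $a_j$ for the columns of $A$, take logarithms to base 2, and put $h=\lceil m\log(2m\Delta+1)\rceil$.

A *cut* for a nonempty polytope $P$ is an inequality $fx\ge\lceil\min_Pfx\rceil$ with $f$ integral. An inequality is *derived* by a sequence of cuts if it holds on what remains of $P$ after they are added in turn. If nothing remains, $P$ is *refuted*. A *round* adds all cuts at once, and the *Chvátal rank* is the number of rounds needed to reach the integer hull.

If $P$ has no integer point, let $\tau(P)$ be one more than the length of its shortest refutation. The *width* of a linear form on $P$ is its maximum minus its minimum.

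If an affine map with integer coefficients sends $P$ into $Q$, then any derivation for $Q$ pulls back to one for $P$ that is no longer. We may therefore pass to subsets, ignore variables, complement $x_j$ to $u_j-x_j$, and merge variables into their sum. We may also add slack variables, and so replace (1) by

$$P_0=\{x: Ax=b,\ 0\le x\le u\},\qquad u_j\ge1 .$$

Besides standard convexity, we use two published results.

*Proximity* ([14], theorem 7). Put $G=m(2m\Delta+1)^m$. If $P_0$ has an integer point and the vertex $x^*$ minimizes a rational linear form on $P_0$, then some integer minimizer $z$ satisfies $\|z-x^*\|_1\le G$.

*Flatness* [16]. If a nonempty compact convex set in $\mathbb R^k$ has no integer point, then some nonzero integer form has width $O(k^2)$ on it.

## 2. Enumeration by cutting planes

Cuts can run through the values of an integer form one at a time. The next lemma is known [9,11].

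**LEMMA 1**

Let $f$ be integral, let $k_0\le k_1$ be integers, and let $fx>k_0-1$ on $P$. Suppose each slice $P\cap\{fx=k\}$ with $k_0\le k<k_1$ has $\tau\le T$. Then $fx\ge k_1$ can be derived with $1+(k_1-k_0)T$ cuts.

*Proof*

One cut gives $fx\ge k_0$. Suppose the current polytope $Q$ satisfies $fx\ge k$, and let $Q'$ be its face $fx=k$. If $Q'\neq\emptyset$, then for integral $f'$ and large integers $L$,
$$\min_Q(f'+Lf)x=\min_{Q'}f'x+Lk .$$
Thus any cut of $Q'$ is induced by a cut of $Q$. After at most $T-1$ cuts the face is empty, and one more gives $fx\ge k+1$. □

In particular, if $f$ has width at most $W$ and all its integer slices have $\tau\le T$, where $T\geq 1$, then

$$\tau(P)\le(W+3)T. \tag{2}$$

We call this *enumerating* $f$.

Refutations yield derivations if one introduces the conclusion a binary digit at a time, as in [12].

**LEMMA 2**

Let $Q$ be a polytope in the nonnegative orthant that has an integer point. Let $c\ge0$ be integral, with entries below $2^\lambda$. For $0\le k\le\lambda$, let $\gamma_k$ be the integer minimum of $c^k=\lfloor c/2^k\rfloor$ on $Q$. Suppose that for each $k$:

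(a) $\gamma_k$ is attained at an integer point $z$ with $\sum_{c_j>0}z_j\le L$, where $L$ is a fixed integer;

(b) $\tau(Q\cap\{c^kx\le\gamma_k-1\})\le T$.

Then $cx\ge\gamma_0$ can be derived with $\lambda(1+LT)$ cuts.

*Proof*

We have $c^\lambda=0$, and $c^k-2c^{k+1}$ is a 0-1 vector supported where $c$ is. By (a), $\gamma_k\le2\gamma_{k+1}+L$. Hence $c^{k+1}x\ge\gamma_{k+1}$ implies $c^kx\ge\gamma_k-L$, and lemma 1 closes the gap. □

## 3. Systems with few true literals

From here through lemma 8 we assume $n\le2^{4h}$ and put $\lambda=2^{7h}$. The proof of theorem 1 will reduce the general case to this one.

When the variables have a small sum, we can divide them at the median and treat the halves separately. Similar halving is used for parity constraints in [3,11].

**LEMMA 3**

Let $S$ be a set of variables, let $b'$ and $k\geq0$ be integral, and put
$$Q=\Big\{x\in\mathbb R^S: A_Sx=b',\ \sum_j x_j=k,\ 0\le x\le u_S\Big\}.$$
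Let $c\ge0$ be integral, with entries below $2^{\lambda+1}$. If $Q\cap\{cx\le\gamma\}$ has no integer point, then it has $\tau\le2^{O(h\log^2(k+2))}$.

*Proof*

If $k=0$, the polytope is empty. Otherwise order the variables, and find by binary search the first position $j$ at which their running sum exceeds $k/2$. This enumerates at most $4h$ forms of width at most $k$. It leaves the running sums at $j-1$ and $j$ fixed. Enumerate also the $m$ entries of $\sum_{i<j}a_ix_i$, each of width at most $2k\Delta$.

Each nonempty slice now lies in a product $Q_1\times\{x_j\}\times Q_2\subset Q$. Here $x_j$ is an integer, and $Q_1,Q_2$ have the same form as $Q$, with sums at most $k/2$.

If some $Q_i$ has no integer point, refute it recursively, taking $c=0$ and $\gamma=0$. Otherwise use lemma 2, with $L=k$ and recursion for (b), to derive the integer minimum of $c$ on each $Q_i$. These two minima and $c_jx_j$ add up to more than $\gamma$, so the slice is refuted.

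Each halving multiplies the bound by $(k+3)^{4h}(2k\Delta+3)^m\,O(\lambda k)=2^{O(h\log(k+2))}$. There are at most $1+\log k$ halvings. □

## 4. Configurations

Through lemma 8, fix an integral $c\ge0$ and an integer $\gamma$, with $\gamma$ and the entries of $c$ below $2^\lambda$. Assume that no integer point of $P_0$ has $cx\le\gamma$. We will refute $P_0\cap\{cx\le\gamma+\frac12\}$.

Put $r=8h$. Since $2^r>(2r\Delta+1)^m$, any $r$ columns have two different subsets with the same sum, and hence a nontrivial relation with coefficients $0,\pm1$ (compare [13]). Choose a power of two $p=\Theta(h)$ such that $p\ge1000h$ and the flatness bound in dimensions up to $r$ is at most $p^2/16$. Set

$$H=p^{10},\qquad R=p^{23+12\log p},\qquad D=pR .$$

A premise may nearly determine an integer form that is not a combination of the premises. For instance, $x_1+x_2+2x_3$ differs only slightly from a multiple of $1000x_1+1001x_2+2001x_3$. We record such forms by their small differences.

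A *configuration* consists of a polytope $P\subset P_0$, a partition of the variables into sets $F$ and $N$, and vectors $\varepsilon_1,\dots,\varepsilon_t\in\mathbb R^F$. Let $V_0$ be the row space of $A_F$, and put $V_k=V_{k-1}+\mathbb R\varepsilon_k$, $V=V_t$ and $d=\dim V$. Write $w_j(x)=\min(x_j,u_j-x_j)$. The *mobility* of a set $E$ of variables is $\max_P\sum_{j\in E}w_j(x)$. We require:

(C1) $\varepsilon_k\in\mathbb Z^F+V_{k-1}$ and $\|\varepsilon_k\|_\infty\le p^{-6}$.

(C2) $P$ is defined by the bounds, by $cx\le\gamma+\frac12$, and by linear constraints whose coefficient vectors, restricted to $F$, lie in $V$.

(C3) For each $v\in V$, the form $vx_F$ agrees on $P$ with an affine function of $x_N$.

(C4) $t\le4h$, and $N$ has mobility at most $D$.

Initially $P=P_0\cap\{cx\le\gamma+\frac12\}$, $N=\emptyset$ and $t=0$. Note that $d\le5h<p$. For $x,x'\in P$ we have

$$|x_j-x'_j|\le2w_j\big((x+x')/2\big). \tag{3}$$

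Hence rounding the coefficients of a form in $x_N$ to nearest integers changes it by a form of width at most $D$.

For $v\in\mathbb R^F$, let $\omega(v)$ be the width of $vx_F$ on $P$. Define

$$s(v)=\max\Big\{\sum_{j\in F}\xi_j|v_j|:\ x\in P,\ 0\le\xi_j\le w_j(x),\ \sum_j\xi_j\le R\Big\},$$

$$\sigma(v)=\max\{2\|v\|_\infty,\ s(v)\},\qquad \|v\|_*=\max\{\sigma(v),\ p^4\omega(v)\}.$$

Thus $s$ measures the room that the bounds leave in direction $v$, and $\sigma(v)\le R\|v\|_\infty$.

By (C1), $V$ is spanned by integer vectors. In any such space, normalize volume so that the lattice of integer vectors has determinant 1. Our two measures of progress are

$$\mu=p^{-3d}\operatorname{vol}\{v\in V:2\|v\|_\infty<1\},\qquad \nu=\operatorname{vol}\{v\in V:\|v\|_*<1\}.$$

Both are at most 1, because the integer translates of an open unit cube are disjoint. Neither decreases when $P$ shrinks.

**LEMMA 4**

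Let $B\subset V$ be bounded, open, convex and symmetric.

(a) If $W\subset V$ is a subspace of dimension $k$ and $\alpha,\alpha'>0$, then
$$\operatorname{vol}(\alpha B+\alpha'(B\cap W))\ge\alpha^{d-k}\alpha'^{\,k}\operatorname{vol}B .$$

(b) Let $V',B'$ be the restrictions of $V,B$ to a subset of $F$, and let $d'=\dim V'$. If $2\|v\|_\infty<L$ on $B$, then $\operatorname{vol}B'\ge L^{d'-d}\operatorname{vol}B$.

*Proof*

By the Brunn–Minkowski inequality, the central section of $B$ is the largest of those parallel to $W$. So $\operatorname{vol}B$ is at most $\operatorname{vol}(B\cap W)$ times the volume of the image of $B$ in $V/W$.

The set in (a) has that image scaled by $\alpha$, and each of its fibers contains a translate of $\alpha'(B\cap W)$. This proves (a).

For (b), let $W$ be the kernel of the restriction, so that $\operatorname{vol}(B\cap W)\le L^{d-d'}$. The quotient volume is normalized by the restrictions of the integer vectors of $V$. These form a sublattice of the integer vectors of $V'$, so passing to the normalization of $V'$ can only increase volume. □

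## 5. Four ways to make progress

A *representation* of a column $a_j$ is a vector $q\in\{0,\pm1\}^F$ with at most $r$ nonzero entries and $A_Fq=a_j$. Given a configuration with $P\ne\emptyset$, we take the first of steps A–D below that applies. Primes denote quantities after the step.

Steps A and B move a set $E$ from $F$ to $N$ and restrict the $\varepsilon_k$. This preserves (C1)–(C3). To estimate its effect on $\nu$, put $s_E(v)=\max_P\sum_{j\in E}w_j(x)|v_j|$. Suppose that $s_E\le\sigma$ on $V$, and that $s_E\le2p^{-6}\sigma$ on a subspace $W$ of codimension $k'$. Then

$$\nu'\ge\tfrac12(12p^5)^{-k'}\nu. \tag{4}$$

Indeed, by (3) the new norm of the restriction of $v$ is at most $\|v\|_*+2p^4s_E(v)$. This is at most $3p^4\|v\|_*$ on $V$, and at most $(1+\frac1{4p})\|v\|_*$ on $W$. If $B$ is the old unit ball, then $\frac1{12p^5}B+(1-\frac1{2p})(B\cap W)$ lies in $B$ and restricts into the new unit ball. Lemma 4 gives (4).

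**Step A.** *Some $v\in V$ has $\sigma(v)<p^{16}\|v\|_\infty$.*

By John's theorem and simultaneous diagonalization, there are coordinates $\alpha_i$ on $V$ and numbers $\kappa_i>0$ with
$$\|v\|_\infty\le\Big(\sum\alpha_i^2\Big)^{1/2}\le\sqrt p\,\|v\|_\infty,\qquad \sigma(v)\le\Big(\sum\kappa_i^2\alpha_i^2\Big)^{1/2}\le\sqrt p\,\sigma(v).$$
Let $k(\theta)$ count the $\kappa_i\le\theta$. Then $k(p^{17})\ge1$, and always $k(\theta)<p$. So for some $\theta=p^{17+12\ell}$ with $0\le\ell\le\log p$ we have $k(p^{12}\theta)\le2k(\theta)$. Put $k=k(\theta)$, and move to $N$ the set
$$E=\{j\in F:\ |v_j|>\sigma(v)/(p^4\theta)\text{ for some }v\in V\}.$$

We first bound the mobility of $E$. Take an Auerbach basis $v^1,\dots,v^d$ for $\sigma$, so that $\sigma(v^i)=1$ and the coordinates of any $v$ have absolute value at most $\sigma(v)$. Each $j\in E$ has $\sum_i|v^i_j|>1/(p^4\theta)$. Every $\xi$ allowed in the definition of $s$ therefore satisfies
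$$\sum_{j\in E}\xi_j\le p^4\theta\sum_is(v^i)\le p^5\theta<R .$$
Hence $E$ has mobility at most $p^5\theta$, and $s_E\le\sigma$.

On the span of the axes with $\kappa_i>p^{12}\theta$, we have $s_E(v)\le p^5\theta\|v\|_\infty\le p^{-6}\sigma(v)$. This span has codimension at most $2k$, so (4) gives $\nu'\ge p^{-12k}\nu$.

On the span $W$ of the axes with $\kappa_i\le\theta$, we have $\sigma(v)\le\theta\sqrt p\,\|v\|_\infty$. Hence $|v_j|\le p^{-3}\|v\|_\infty$ for $v\in W$ and $j\in F\setminus E$. Let $B=\{v\in V:2\|v\|_\infty<1\}$. The set
$$(1-\tfrac1{2p})B+\tfrac{p^2}2(B\cap W)$$
lies in $p^3B$ and restricts into the new open unit cube. By lemma 4(a), its volume is at least $p^k\operatorname{vol}B$. Lemma 4(b), with $L=p^3$, gives $\mu'\ge p^k\mu$.

**Step B.** *Some $E\subset F$ has mobility at most $2H$, and some column in $F$ has no representation that vanishes on $E$.*

Move $E$ to $N$. Since step A does not apply, $s_E\le2p^{-6}\sigma$ on $V$. Thus $\nu'\ge\nu/2$ by (4), and $\mu'\ge\mu$ by lemma 4(b).

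**Step C.** *Some $v\in V$ has $\omega(v)>\sigma(v)/p$.*

By (C3), $vx_F=\phi x_N+\text{const}$ on $P$. Round the coefficients of $(p^4D/\omega(v))\phi$, and enumerate the resulting form in $x_N$. Its width is at most $(p^4+1)D\le R^2$.

On each slice $\omega'(v)\le p^{-4}\omega(v)$, so $\|v\|_*$ falls by a factor of at least $p^3$. Lemma 4(a), with $W=\mathbb Rv$, $\alpha=1-\frac1{2p}$ and $\alpha'=p^2/2$, gives $\nu'\ge p\nu$. The value of $\mu$ is unchanged.

**Step D.** *Some $\varepsilon\in(\mathbb Z^F+V)\setminus V$ has $\|\varepsilon\|_\infty\le p^{-6}$ and $\omega(\varepsilon)\le2p^2$.*

Write $\varepsilon=f-v$, with $f$ integral and $v\in V$. Take $\phi$ for $v$ as in step C, and round it to $\bar\phi$. Enumerate $fx_F-\bar\phi x_N$, whose width is at most $2p^2+D\le R^2$. On each slice set $\varepsilon_{t+1}=\varepsilon$. Conditions (C1)–(C3) continue to hold.

Since $f$ is integral, the volume on $V+\mathbb R\varepsilon$ is at least the product of the volume on $V$ and length measured in multiples of $\varepsilon$. Shrink the old cube section by the factor $1-\frac1{2p}$, and add all $\alpha\varepsilon$ with $|\alpha|<p^5/4$. The result lies in the new cube section, so $\mu'\ge p^{-3}(p^5/4)\mu\ge p\mu$. Since $\|\varepsilon\|_*\le R$, the same argument with $|\alpha|<1/(2pR)$ gives $\nu'\ge\nu/R^2$.

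**LEMMA 5**

Start from the initial configuration and perform steps A–D, possibly adding constraints on $x_N$ between steps, while $P$ remains nonempty. Then (C1)–(C4) hold throughout. There are at most $4h$ steps A and D, fewer than $r$ steps B, and $O(h\log h)$ steps C.

*Proof*

Choose a basis of the initial $V$ from the rows of $A$. Its combinations with coefficients of absolute value below $1/(2m\Delta)$ lie in the open unit cube. So initially $\mu\ge p^{-3m}(m\Delta)^{-m}\ge p^{-4h}$ and $\nu\ge(Rm\Delta)^{-m}$.

Since $\mu\le1$, the number of steps D plus the sum of the values $k$ in steps A is at most $4h$.

Suppose there were $r$ steps B. The $r$ columns that occasioned them would have a nontrivial $\{0,\pm1\}$ relation. The earliest column involved in it would be represented by later ones. These remained in $F$ after its step, which is a contradiction.

The mobility of $N$ is therefore at most $4hR+2rH\le D$. These estimates apply after each step, so (C4) holds by induction.

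Finally, steps A, B and D divide $\nu$ by at most $p^{48h}2^rR^{8h}$ in all. Each step C multiplies it by at least $p$, and $\nu\le1$. So there are $O(h\log R/\log p)=O(h\log h)$ steps C. □

## 6. Rounding in a stable configuration

Call a configuration *stable* if $P\neq\emptyset$ and none of steps A–D applies. Then

$$\|v\|_\infty\le p^{-16}s(v),\qquad\omega(v)\le s(v)/p\qquad(v\in V). \tag{5}$$

Let $x^0$ minimize $cx$ on $P$, and call $\delta=\gamma+\frac12-cx^0$ the *gap*. By (C2) and linear programming duality, there is an identity of affine functions

$$cx=cx^0+\zeta(x)+\rho(x_F). \tag{6}$$

Here $\rho$ collects the terms due to the bounds on $x_F$. Within those bounds it equals $\sum_j\rho_j|x_j-o_j|$, with $\rho_j\ge0$ and $o_j\in\{0,u_j\}$. The function $\zeta$ is nonnegative on $P$, and its coefficient vector on $F$ lies in $V$. Both functions vanish at $x^0$, and both are at most $\delta$ on $P$.

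**LEMMA 6**

Consider a stable configuration with $\delta>0$. Let $z\in\mathbb Z^F$ satisfy $z-x_F\perp V$ for some $x\in P$. Then there is an integral $y$ with $0\le y\le u_F$, $y-z\perp V$ and $\rho(y)\le\delta/2$.

*Proof*

We set aside a reserve that can correct small rounding errors. We then show that if rounding fails nonetheless, step D applies.

Call $q\in\mathbb Z^F$ a *short relation* if $A_Fq=0$ and $\|q\|_1\le r+1$. Let $K$ be the real span of the short relations. If a short relation $q$ is orthogonal to $V_{k-1}$, then by (C1) $\varepsilon_kq$ is an integer of absolute value below 1. Hence $K\perp V$.

Let $S\subset F$ be a maximal set of columns with no nontrivial $\{0,\pm1\}$ relation. Then $|S|<r$, and each column in $F$ has a representation supported in $S$. Let $C:\mathbb R^F\to\mathbb R^S$ be the linear map that sends the $j$th unit vector to such a representation of $a_j$. We have $y-Cy\in K$ for all $y$, so $K$ has codimension at most $r$.

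*The reserve.* Call $j$ *cheap* if $\rho_j\le\delta/H$. The other variables of $F$ have total mobility at most $H$.

Define the *load* of a list of representations to be the sum of their entrywise absolute values. Suppose the load is at most $u_F$ and its entries sum to at most $H$. The variables that are not cheap, together with those whose load has reached $u_j$, have mobility at most $2H$. Since step B does not apply, any column in $F$ has a representation avoiding all these variables. We can therefore extend the list using only cheap variables, and keep the load at most $u_F$.

Choose in this way $2p^2$ representations of each column in $S$. Their load $g$ has $\|g\|_1\le2p^4$. For each column in $S$, take the positive parts of half its representations and the negative parts of the other half. Let $\bar y$ be the sum of all these nonnegative vectors. Exchanging one part of a representation for the other adds or subtracts a unit vector, modulo $K$. Thus:

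$$\text{if } e\in\mathbb Z^S,\ \|e\|_\infty\le p^2,\text{ then }\bar y+e\text{ is congruent mod }K\text{ to an integer vector in }[0,g]. \tag{7}$$

Let $U$ be the box $[0,u_F-g]$, and put
$$Y=\{y\in U:\ y+\bar y-z\perp V,\ \ \rho(y)\le\delta/4\}.$$

*Case I: $Y$ contains a point $y\in\mathbb Z^F+K$.* Replace $y$ by a vertex of $(y+K)\cap U$ that minimizes $\rho$. It has at most $r$ fractional entries. Round them without increasing $\rho$, to obtain an integral $\hat y\in U$.

The vector $C(y-\hat y)$ lies in $\mathbb Z^S+C(K)$, and its entries have absolute value at most $r$. The space $C(K)\subset K$ has a basis of at most $r$ integer vectors $Cq$, with $q$ a short relation. Their entries have absolute value at most $r+1$. Subtracting a suitable combination of them, with coefficients in $[0,1)$, gives $e\in\mathbb Z^S$ with
$$e\equiv y-\hat y\pmod K,\qquad\|e\|_\infty\le r+r(r+1)\le p^2 .$$

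Add to $\hat y$ the vector supplied by (7). The result is integral, lies in $[0,u_F]$, and is congruent to $y+\bar y$ modulo $K$. Its value of $\rho$ is at most $\delta/4+2p^4\delta/H\le\delta/2$, as required.

*Case II: $Y$ misses $\mathbb Z^F+K$.* We will derive a contradiction. Let $Z$ be the polytope of points $y\in U$ that have $\rho(y)\le2\delta$ and $\|y-x_F\|_1\le H$ for some $x\in P$.

To *clip* a point of $[0,u_F]$ is to take its entrywise minimum with $u_F-g$. This changes only cheap entries, by at most $2p^4$ in all. Hence $Z$ contains the clipped $x_F$ for every $x\in P$. By (5),

$$|v(y+\bar y-z)|\le\omega(v)+2H\|v\|_\infty\le s(v)/40\qquad(y\in Z,\ v\in V). \tag{8}$$

Given $v\in V$, take $x$ and $\xi$ that attain $s(v)$. Move each entry of $x_F$ by $\xi_j$ in the direction of the sign of $v_j$. The resulting point $y^1$ lies in $[0,u_F]$ and has $\rho(y^1)\le2\delta$. Clip $\frac{19}{20}x^0_F+\frac1{20}y^1$ to obtain $y'\in U$. Then

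$$\rho(y')\le\delta/8,\qquad v(y'+\bar y-z)\ge \frac{s(v)}{20}-\omega(v)-4p^4\|v\|_\infty\ge \frac{s(v)}{40}. \tag{9}$$

By (8), (9) and the separation theorem, for each $y\in Z$ there is a $y'\in U$ with $\rho(y')\le\delta/8$ and
$$v(y'+\bar y-z)=-\tfrac1{15}\,v(y+\bar y-z)\qquad\text{for all }v\in V .$$
Then $(y+15y')/16\in Y$, so that $Y\neq\emptyset$. The same $y'$ serves for any two points of $Z$ whose difference is orthogonal to $V$.

The image of $Y$ modulo $K$ lies in $(z-\bar y+V^\perp)/K$. This affine space has dimension at most $r$. The images of its integer points form a full lattice, which the image of $Y$ misses. Flatness gives a nonzero integer-valued form on the corresponding lattice in $V^\perp/K$. Since $\mathbb Z^F\cap V^\perp$ is a direct summand of $\mathbb Z^F$, the form extends to a vector $f\in\mathbb Z^F$. We have $f\perp K$ and $f\notin V$, and $f$ has width at most $p^2/16$ on $Y$.

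It follows that $f$ is at most $p^2$ on $(Z-Z)\cap V^\perp$. By linear programming duality, there is a $v\in V$ such that $\varepsilon=f-v$ has width at most $p^2$ on all of $Z$.

Choose $j$ with $|\varepsilon_j|=\|\varepsilon\|_\infty$. Extend the list of representations by $p^8$ more of $a_j$, with additional load $g'$. This is possible because $2p^4+p^8r\le H$. Since $\varepsilon\perp K$, each new representation $q$ has $\varepsilon q=\varepsilon_j$.

A clipped point of $P$ lies in a box within $U$ whose side lengths are the entries of $g'$. This box is contained in $Z$. Therefore
$$p^8\|\varepsilon\|_\infty\le\sum_ig'_i|\varepsilon_i|\le p^2 .$$
So $\|\varepsilon\|_\infty\le p^{-6}$, and $\omega(\varepsilon)\le p^2+4p^4\|\varepsilon\|_\infty\le2p^2$. Step D applies, contrary to stability. □

**LEMMA 7**

In a stable configuration with $\delta>0$, one can derive with $2^{O(h\log^4h)}$ cuts an inequality in $x_N$ whose addition either empties $P$ or reduces the gap to at most $3\delta/4$.

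*Proof*

By (C3), $\zeta=\phi x_N+\text{const}$ on $P$. Round $(8D/\delta)\phi$ to an integral $f$. Then on $P$,
$$\big|f(x_N-x_N^0)-8D\zeta(x)/\delta\big|\le D .$$
At most $4D+1$ nonempty integer slices of $fx_N$ have $f(x_N-x^0_N)\le3D$. On these, $\zeta\le\delta/2$. Beyond them $\zeta\ge\delta/4$, so that the gap is at most $3\delta/4$ by (6). By lemma 1, it suffices to refute each of these slices.

Within one slice, enumerate the rows of $A_F$, which have width at most $R\Delta$ by (5). Then, for $k=1,\dots,t$, enumerate an integer vector in $\varepsilon_k+V_{k-1}$. Its width is at most $\omega(\varepsilon_k)\le R$, since the forms in $V_{k-1}$ are by then constant. These enumerations cost a factor $2^{O(h\log^2h)}$. On each resulting nonempty polytope $P^*$, all forms in $V$ are constant.

If an integer vector of $V$ has a fractional value on $P^*$, one cut refutes $P^*$. Otherwise, since $V\cap\mathbb Z^F$ is a direct summand of $\mathbb Z^F$, some $z\in\mathbb Z^F$ gives all forms in $V$ the values they have on $P^*$. Take $y$ from lemma 6. By (6), every $x\in P^*$ satisfies
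$$A_Nx_N+A_Fy=b,\qquad c_Nx_N+c_Fy=cx^0+\zeta(x)+\rho(y)\le\gamma+\tfrac12 .$$
By the choice of $\gamma$, no integral $x_N$ within the bounds satisfies both conditions.

Fix a point of $P$, and complement those variables of $N$ that are nearer their upper bounds there. By (3) and (C4), $\sum_Nx_j\le3D$ on $P$. Enumerate this sum, and add a multiple of it to $c_Nx_N$ to make the coefficients nonnegative. Lemma 3 now applies, with $\log(k+2)=O(\log^2h)$. □

## 7. Proof of the upper bound

**LEMMA 8**

Under the assumptions of sections 3 and 4, $\tau(P_0\cap\{cx\le\gamma\})\le2^{O(h\log^4h)}$.

*Proof*

Begin with the initial configuration. If $P$ is empty, stop. If $\delta<\frac12$, the cut $cx\ge\gamma+1$ refutes $P$. Otherwise perform one of steps A–D, or apply lemma 7 if the configuration is stable. Continue in every resulting configuration.

The gap starts below $2^\lambda$ and never grows, so lemma 7 is used $O(\lambda)$ times along any branch. Each use adds $2^{O(h\log^4h)}$ to the bound on $\tau$. Steps A and B cost nothing. By lemma 5 and (2), steps C and D multiply the bound by at most $(R^2+3)^{O(h\log h)}=2^{O(h\log^3h)}$. □

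We now remove the restrictions on $n$ and $c$.

**THEOREM 1**

Let (1) have $m$ premises with integer coefficients of absolute value at most $\Delta$, and let $h=\lceil m\log(2m\Delta+1)\rceil$. Every inequality with integer coefficients that holds at all integer solutions of (1) can be derived with $2^{O(h\log^4h)}$ cuts. The same bound holds for the Chvátal rank of (1). The implied constant is absolute.

*Proof*

Pass to $P_0$. If it has no integer point, merge equal columns and apply lemma 8 with $c=0$ and $\gamma=0$.

Otherwise let $cx$ be the left-hand side of the conclusion. We must derive its integer minimum. Let the vertex $x^*$ minimize $cx$ on $P_0$. By duality, after subtracting a combination of the equations, complementing variables and rescaling, we may assume that $c\ge0$ is integral and $cx^*=0$.

We first reduce $n$. Group the variables with $c_j>0$ by their columns. In each group, lower all coefficients above the $G$th smallest to that value. The vertex $x^*$ remains optimal. By proximity, some integer minimizer of the new form puts at most $G$ units on variables with positive coefficients. Any units on lowered variables can be moved to unused variables among the $G$ cheapest of the same group. Hence the integer minimum is unchanged, and the new inequality implies the old one on $P_0$.

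Now merge variables that have the same column and the same coefficient. This leaves $n\le(2\Delta+1)^m(G+1)\le2^{4h}$.

We next reduce the coefficients. In the merged system, take a vertex $x^*$ with $cx^*=0$ and an integer minimizer $z$ with $\|z-x^*\|_1\le G$. Consider the cone of vectors $c'\ge0$, supported where $c$ is, such that
$$c'(z'-z)\ge0\quad\text{for all integer solutions } z' \text{ with } \|z'-x^*\|_1\le G .$$
It contains $c$. Each rational $c'$ in it is minimized on $P_0$ at $x^*$, so by proximity it has $z$ as an integer minimizer.

By Cramer's rule, the extreme rays of the cone have integer generators with entries at most $(2G)^n$. By Carathéodory's theorem, $c$ is a nonnegative combination of at most $n$ generators. It suffices to derive $c'x\ge c'z$ for each of them.

Apply lemma 2 with $L=G$. Every $\lfloor c'/2^k\rfloor$ is minimized at $x^*$, so proximity gives condition (a). The integer minima are at most $G(2G)^n<2^\lambda$, so lemma 8 gives condition (b). The total length is at most $n\lambda(1+G\cdot2^{O(h\log^4h)})=2^{O(h\log^4h)}$.

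An inequality derived with $T$ cuts holds after $T$ rounds, which gives the statement about rank. □

**COROLLARY 1**

Every clause implied by $m\ge2$ clauses, of any degrees and in any number of variables, can be derived with $2^{O(m\log^5m)}$ Chvátal cuts.

## 8. Lower bounds

Our first example hides the familiar tall triangle of large Chvátal rank in a 0-1 system. We follow a fractional point from round to round, as in [8].

**THEOREM 2**

For all sufficiently large $m$ and all $\Delta\ge1$, some consistent 0-1 system (1) with at most $m$ premises implies a clause whose derivation requires $2^{\Omega(h)}$ rounds of cuts. For $\Delta=1$, the premises are clauses.

*Proof*

Put $k=\lfloor m/2\rfloor-1$. We need a $k\times(k+1)$ matrix $B$ of rank $k$, with entries of absolute value at most $\Delta$, whose primitive integer kernel vector $w$ has an entry $L=2^{\Omega(h)}$.

If $\Delta\ge m$, use the equations $y_{i+1}=\Delta y_i$. Otherwise use the theorem of Alon and Vũ [2] that some invertible $k\times k$ 0-1 matrix has an inverse with an entry of absolute value $k^{(1/2+o(1))k}$, and append a suitable unit column. After changing signs and reordering columns, assume $w\ge0$ and $w_1=L$.

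Let $y_i$ stand for a sum of $w_i$ binary variables, and let $X$ stand for a sum of $2L$ further ones. Take the premises
$$By=0,\qquad X\le L+y_1,\qquad X\le2L-y_1,$$
writing each equation as two inequalities and omitting tautologies. Integer solutions have $y=0$ or $y=w$. Hence they satisfy the clause $X\le L$.

Let $x^e$ give each variable in $X$ the value $(L+e)/2L$, and every other variable the value $\frac12$. Then $x^{L/2}$ satisfies the premises, and $x^0$ is an average of integer solutions.

Suppose $x^e$ lies in the current polytope $Q$, where $2\le e\le L$. We claim that $x^{e-2}$ satisfies every cut $fx\le\lfloor\max_Qfx\rfloor$. Let $\bar f$ be the mean coefficient of the variables in $X$.

If $\bar f\ge\frac12$, then $fx^{e-2}\le fx^e-1$, which suffices. If $\bar f\le0$, then $fx^{e-2}\le fx^0$, which is at most the integer maximum.

Suppose $0<\bar f<\frac12$, and let $\eta$ be an integer median of the $2L$ coefficients. The largest $L$ of them sum to
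$$L\bar f+\tfrac12\sum_j|f_j-\eta|\ \ge\ L\bar f+L|\bar f-\eta|\ \ge\ 2L\bar f .$$
Set these variables to 1 and the rest of $X$ to 0, and take the better of $y=0$ and $y=w$. This is an integer solution with value at least $fx^{e-2}$, which proves the claim.

At least $L/4$ rounds are therefore needed. □

Refutations can also be long. To show this, we count the subadditive functions that represent cuts [4]. The use of a refutation to compute a separating function follows the idea of interpolation [18].

**THEOREM 3**

For all sufficiently large $m$ and all $\Delta\ge1$, some inconsistent 0-1 system (1) with at most $m$ premises requires $(2\Delta+1)^{\Omega(m)}$ cuts to refute.

*Proof*

Put $k=\lfloor m/2\rfloor-2$ and $I=\{-\Delta,\dots,\Delta\}^k$. Given $J\subset I$, introduce a binary variable for each $w\in I$. Give it the column $\alpha_w=(1,0,w)$ if $w\in J$, and $\alpha'_w=(0,1,-w)$ otherwise. With $b=(1,1,0)$, the system $Ax=b$ has no binary solution. The bounds $x\le1$ follow from $Ax=b$ and $x\ge0$.

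Suppose that each of these systems can be refuted with $T$ cuts. By duality, we may strengthen the cuts in turn, so that each arises from a combination of the equations and earlier cuts by rounding up all coefficients and the right-hand side. We may also take all multipliers in $[0,1)$, since their integer parts only add constraints already present. The $i$th cut is then $\sum_jg_i(a_j)x_j\ge g_i(b)$, where
$$g_i(a)=\Big\lceil\theta_ia+\sum_{l<i}\eta_{il}\,g_l(a)\Big\rceil .$$

These functions are subadditive. Farkas' lemma gives a final subadditive function $g(a)=\theta a+\sum_l\eta_lg_l(a)$, with $\eta\ge0$, that is nonpositive on every column and positive at $b$. Since $\alpha_w+\alpha'_w=b$, we have $w\in J$ exactly when $g(\alpha_w)\le0$.

By induction, $|g_i(\alpha_w)|\le2^i(k+2)\Delta$. Fix the values of the earlier functions at the points $\alpha_w$. The values of $g_i$ there are then determined by the position of its multipliers relative to $2^{O(T+\log|I|)}$ hyperplanes, in dimension at most $T+k+2$. The same is true of the signs of $g$.

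An arrangement of $L$ hyperplanes in dimension $d$ has at most $(2L+1)^d$ faces. So at most $2^{O((T+\log|I|)^3)}$ sets $J$ can arise. Since all $2^{|I|}$ sets must arise, $T+\log|I|=\Omega(|I|^{1/3})$, and the theorem follows. □

The upper bound counts cuts with unrestricted coefficients, and we have not analyzed the time needed to find them. We also do not know whether the factor $\log^4h$ can be removed from the exponent. It comes from lemma 3, applied with the quasi-polynomial mobility that step A allows.
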